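\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\remark}[1]{\medskip\noindent\textbf{Remark #1.}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\tR}{\widetilde{\mathcal R}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textsl{MV-Funnel}}

\title{Mean--Variance Bandits without a Gap Assumption:\\ Near--Optimal Regret on Each Instance at a Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mean--variance bandit problem of Sani, Lazaric and Munos, a learner pays both for pulling suboptimal arms and for mixing arms with different means. The known logarithmic regret bounds blow up near a tie, and the known worst--case bounds ignore the instance. We define an explicit complexity $\Psi$ and give one algorithm whose regret is $O(\Psi)$ on every instance, ties included. With $K$ arms and $n$ rounds, this bound implies both the logarithmic bound and the worst--case rate $(K\log K/n)^{1/3}$, which answers a question of those authors. It can be smaller than both by a factor of nearly $K$. We prove that an algorithm with regret $O(\Psi)$ everywhere has regret $\Omega(\Psi/\log K)$ on each non--degenerate instance. We also prove that the factor $(\log K)^{1/3}$ in the worst case is an unavoidable price of having logarithmic regret.
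\end{abstract}

\section{Introduction}

A risk--averse learner cares about the spread of its rewards as well as their average. Sani, Lazaric and Munos~\cite{sani} brought this concern to stochastic bandits by scoring the observed reward sequence with the mean--variance criterion of Markowitz~\cite{markowitz}. Exploration then has an extra cost, since pulling two equally good arms with different means makes the sequence more variable. Their main theorem bounds the pseudo--regret per round of the algorithm \textsl{MV-LCB}, when the best arm $i^*$ is unique, by
\begin{equation}\label{eq:old}
O\bigg((1+\rho)^2\,\frac{\log n}{n}\sum_{i\ne i^*}\frac{\Delta_i+\Gamma_{i,i^*}^2}{\Delta_i^2}\bigg)
\end{equation}
plus a term of order $\log^2 n/n^2$. Here $\rho$ is the risk tolerance, the $\Delta_i$ are the mean--variance gaps and the $\Gamma_{i,j}$ are differences of means. At a tie, \textsl{MV-LCB} can have constant regret. Their second algorithm, \textsl{ExpExp}, has worst--case regret $O(K/n^{1/3})$ but is slow on easy problems. They ask whether one algorithm can have the advantages of both.

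Vakili and Zhao~\cite{vakili} proved a bound of the form \eqref{eq:old} for the true regret. They also showed that the orders $\log n/n$ on a fixed instance and $n^{-1/3}$ in the worst case are optimal. Further logarithmic bounds were obtained for Thompson sampling~\cite{zhu}, for sub--Gaussian arms~\cite{hu} and for general functionals of the empirical reward distribution~\cite{cassel}. Chang~\cite{chang} obtains the exact asymptotic constant for the additive version of the regret, which has no mixing cost. These logarithmic guarantees need positive gaps and are uninformative when the gaps are small relative to the horizon. Bounds of the form $\min\{\log n/(n\Delta^2),n^{-1/3}\}$ are known for the related problem of bandits with switching costs~\cite{amir}. For risk--neutral bandits, Lattimore~\cite{lattimore} gave nearly matching finite--time upper and lower bounds that depend on the instance. We know of no such result for the mean--variance problem, and it is our aim here.

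We show that the minimum of \eqref{eq:old} and a worst--case rate is not the right answer. The cost of changing arms grows as rewards accumulate, so an arm whose mean is far from the running average should be abandoned even when it may be the best. Section~\ref{s:setting} turns this observation into a complexity $\Psi$. Section~\ref{s:alg} presents an algorithm with regret $O(\Psi)$ (Theorem~\ref{thm:upper}). Section~\ref{s:lower} shows that this bound is tight on each non--degenerate instance up to one factor $\log K$ (Theorem~\ref{thm:lower}), and that logarithmic regret has a price in the worst case (Theorem~\ref{thm:price}). Section~\ref{s:discussion} works through an example and Section~\ref{s:conclusions} lists what remains open. All proofs are in the appendix.

\section{Mean--Variance Multi--arm Bandit}\label{s:setting}

An instance $\nu$ consists of $K\ge2$ distributions $\nu_i$ on $[0,1]$, with means $\mu_i$ and variances $\sigma_i^2$. The horizon $n$ and the risk tolerance $\rho\ge0$ are known. In round $t$ the learner pulls an arm $I_t$ and receives an independent draw $Z_t$ from $\nu_{I_t}$. We write $T_i$ for the total number of pulls of arm $i$. Let $\MV_i=\sigma_i^2-\rho\mu_i$, let $i^*$ be any minimizer of $\MV_i$, and put $\Delta_i=\MV_i-\MV_{i^*}$ and $\Gamma_{i,j}=\mu_i-\mu_j$. The empirical mean--variance of a sample is its empirical variance (normalized by the sample size) minus $\rho$ times its average.

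\begin{definition}[\cite{sani}]
The regret $\R_n$ is the empirical mean--variance of $Z_1,\dots,Z_n$ minus that of $n$ independent draws from $\nu_{i^*}$. The pseudo--regret is
\[
\tR_n=\frac1n\sum_iT_i\Delta_i+\frac2{n^2}\sum_{i,j}T_iT_j\Gamma_{i,j}^2 .
\]
\end{definition}

It is convenient to rescale. Let
\[
b=3+\rho,\qquad \theta_i=\MV_i/b,\qquad d_i=\Delta_i/b,\qquad m_i=\mu_i/\sqrt b,\qquad G_{ij}=(m_i-m_j)^2 ,
\]
so that $d_i+G_{ij}\le1$, and define
\[
Q=\min_{c\in\mathbb R}\ \frac1n\sum_iT_i\big(d_i+(m_i-c)^2\big).
\]
The next lemma allows us to work with $Q$ throughout.

\begin{lemma}\label{l:regret}
For every algorithm, $bQ\le\tR_n\le4bQ$ and
\[
\frac b2\,\E Q-\frac{1+\log n}{2n}\ \le\ \E\R_n\ \le\ 2b\,\E Q+\frac{1+\log n}{2n}.
\]
\end{lemma}

Fix a confidence parameter $\ell\ge\log(2K)$; the default is $\ell=\log(2K)$. We assume throughout that $n\ge K\ell$. For $d\ge0$ and $u>0$ let
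\[
N(d,u)=\frac{\ell+\log(1+d/u)}{(d+u)^2}.
\]
This is the number of samples we allot to an arm with gap $d$ when we aim at accuracy $u$.

\begin{definition}\label{d:psi}
A pair $(\gamma,\lambda)\in(0,\infty)\times(0,1]$ is $j$--feasible if $\sum_kN(d_k+\lambda G_{kj},\gamma)\le\lambda n$. The resolution of arm $i$ relative to arm $j$ is
\[
\omega_{ij}=\inf\{\gamma+\lambda G_{ij}:\ (\gamma,\lambda)\text{ is $j$--feasible}\}.
\]
The complexity of the instance is $\Psi=\Psi(\nu)=\min_j\Psi_j$, where
\[
\Psi_j=d_j+\min_{\eps\ge0}\big\{\eps+F_j(\eps)\big\},\qquad
F_j(\eps)=\frac1n\sum_i(d_i+G_{ij})\,N(d_i,\omega_{ij}+\eps).
\]
\end{definition}

To read the definition, think of $j$ as the arm on which the learner settles. After $\lambda n$ rounds spent near the mean of $j$, a move to arm $k$ adds about $\lambda G_{kj}$ to $Q$. Feasibility says that $\lambda n$ pulls suffice to resolve the gaps, increased by this penalty, to accuracy $\gamma$. Thus $\omega_{ij}$ is the smallest advantage of arm $i$ that can be detected while it is still worth acting on. The term $F_j$ is the cost of exploring every arm down to its own resolution.

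\begin{lemma}\label{l:psi}
\begin{enumerate}
\item[(i)] If the best arm is unique, then $\Psi\le\big(1+\ell+\log(1+n)\big)H/n$, where
\[
H=H(\nu)=\sum_{i\ne i^*}\frac{d_i+G_{ii^*}}{d_i^2}.
\]
\item[(ii)] For every $j$, $\ \Psi_j\le d_j+2\sqrt{K\ell/n}+2\big(\ell\sum_iG_{ij}/n\big)^{1/3}$. In particular $\Psi\le\Psi_{i^*}\le4(K\ell/n)^{1/3}$.
\item[(iii)] If $d_1=0$, $d_2=\dots=d_K$ and $m_1=\dots=m_{K-1}$, then
\[
\Psi\le2\sqrt{\frac{K\ell}{n}}+\Big(\frac{\ell\,G_{K1}}{(K-1)^2\,n}\Big)^{1/3}.
\]
\end{enumerate}
\end{lemma}

\section{The Mean--Variance Funnel Algorithm}\label{s:alg}

\subsection{The Algorithm}

\alg{} (Figure~\ref{f:alg}) builds on phased elimination~\cite{evendar,auerortner}. As in~\cite{auerortner,lattimore}, its confidence level depends on the horizon and on the current accuracy. Two features are specific to our problem. Step~4 discards arms whose means lie outside a shrinking window, whatever their mean--variance. Step~1 lowers the confidence level when the active means are spread out, because samples are then expensive.

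\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Input:} $n,K,\rho,\ell$. Set $S_1=\{1,\dots,K\}$, $t_0=0$ and $\hat m_{i,0}=0$ for all $i$.

\smallskip
\textbf{For} phases $r=1,2,\dots$, with $\gamma_r=2^{-r}$, until $n$ pulls have been made:
\begin{enumerate}
\item Let $w_r=\max_{i,k\in S_r}(\hat m_{i,r-1}-\hat m_{k,r-1})^2$ and
\[
L_r=\ell+\log\Big(1+\frac{n\gamma_r^3}{\gamma_r+w_r}\Big),\qquad s_r=\lceil2L_r/\gamma_r^2\rceil,\qquad t_r=t_{r-1}+|S_r|s_r .
\]
\item Pull each $i\in S_r$ exactly $s_r$ times. From these samples alone, compute the empirical mean--variance divided by $b$, called $\hat\theta_{i,r}$, and the average divided by $\sqrt b$, called $\hat m_{i,r}$.
\item Let $S_r'=\{i\in S_r:\ \hat\theta_{i,r}\le\min_{k\in S_r}\hat\theta_{k,r}+3\gamma_r\}$.
\item Let $\bar m_r=(t_r\sqrt b)^{-1}\sum_{t\le t_r}Z_t$, and let $p_r\in S_r'$ minimize $|\hat m_{i,r}-\bar m_r|$. With $h_r=\sqrt{n\gamma_r/t_r}$, set
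\[
S_{r+1}=\{i\in S_r':\ |\hat m_{i,r}-\hat m_{p_r,r}|\le9h_r\}.
\]
\end{enumerate}
\end{minipage}}
\caption{The \alg{} algorithm.}\label{f:alg}
\end{figure}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. For all $K\ge2$, $\rho\ge0$, $\ell\ge\log(2K)$ and $n\ge K\ell$, and for every instance, \alg{} satisfies
\[
\E\tR_n\le Cb\,\Psi\qquad\text{and}\qquad \E\R_n\le Cb\,\Psi+\frac{1+\log n}{2n}.
\]
Moreover, $\tR_n\le Cb\,\Psi$ with probability at least $1-(1+\log n)e^{-\ell}$.
\end{theorem}

\remark{1 (comparison with \textsl{MV-LCB})} Since $bH=b^2\sum_{i\ne i^*}(\Delta_i+\Gamma_{i,i^*}^2)/\Delta_i^2$, Lemma~\ref{l:psi}(i) with the default $\ell$ recovers \eqref{eq:old}, for the true regret as well. Taking $\ell=\log(2K(1+\log n)/\delta)$ recovers the high--probability bound of \cite[Theorem~1]{sani} at confidence $1-\delta$. Up to a universal constant, Theorem~\ref{thm:upper} is therefore never worse than that theorem, and it needs neither a gap nor a unique best arm.

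\remark{2 (comparison with \textsl{ExpExp})} With the default $\ell$, Lemma~\ref{l:psi}(ii) gives regret $O\big(b(K\log(2K)/n)^{1/3}\big)$ on every instance, with no factor $\log n$. So one algorithm, with one tuning, matches the guarantees of both \textsl{MV-LCB} and \textsl{ExpExp}. This answers the question in Remark~1 after Theorem~2 of~\cite{sani}. When all means coincide, the bound becomes $O\big(b\sqrt{K\log(2K)/n}\big)$.

\section{Lower Bounds}\label{s:lower}

On any one instance, the algorithm that always pulls its best arm has zero pseudo--regret. A lower bound for a given instance must therefore assume something about the other instances. In the asymptotic theory this assumption is consistency~\cite{lai}. At a finite horizon, in the spirit of~\cite{lattimore}, we ask whether a guarantee can be improved at one instance while being kept at all the others.

We also have to exclude nearly noiseless arms. For $v>0$, call an instance \emph{$v$--regular} if
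\[
\operatorname{Var}_{X\sim\nu_i}\big((X-\mu_i)^2-\rho X\big)\ge vb^2\qquad\text{for all }i.
\]
The left side is the asymptotic variance of the empirical mean--variance of arm $i$. It is positive whenever the support of $\nu_i$ has at least three points.

\begin{theorem}\label{thm:lower}
For each $v>0$ there are $c_v,C_v>0$, depending only on $v$, with the following property. Let $A\ge1$ and $n\ge C_vA^5K\ell$. If an algorithm satisfies $\E_{\nu'}\tR_n\le Ab\,\Psi(\nu')$ on every instance $\nu'$, then on every $v$--regular instance $\nu$,
\[
\E_\nu\tR_n\ \ge\ \frac{c_v}{A^3\ell}\;b\,\Psi(\nu).
\]
\end{theorem}

\remark{1 (the bound)} Take the default $\ell$. An algorithm whose expected pseudo--regret is everywhere within a constant factor of that of \alg{} cannot beat it on any $v$--regular instance by more than a factor $O(\log K)$. For fixed $K$ the two theorems match up to constants, uniformly over all gaps and means.

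\medskip
The next result shows that the logarithm in the worst--case rate of \alg{} is necessary.

\begin{theorem}\label{thm:price}
For each $\rho\ge0$ there are $c,M_0>0$, depending only on $\rho$, with the following property. Let $M=\min\{K,n/K\}\ge M_0$. If an algorithm satisfies $\E_\nu\tR_n\le M^{1/6}\,bH(\nu)/n$ on every instance with a unique best arm, then
\[
\sup_\nu\E_\nu\tR_n\ \ge\ c\,\Big(\frac{K\log M}{n}\Big)^{1/3}.
\]
\end{theorem}

\remark{2 (the price of logarithmic regret)} Fix $\rho$, let $n$ be large and let $\log^7n\le K\le n^{9/10}$. Then \eqref{eq:old} implies the hypothesis of Theorem~\ref{thm:price}, and $\log M\ge\frac19\log K$. Hence the best worst--case regret among algorithms satisfying \eqref{eq:old} is $\Theta\big((K\log K/n)^{1/3}\big)$, and \alg{} attains it.

Without \eqref{eq:old}, a routine explore--then--commit rule avoids the logarithm. Two draws $X,X'$ from arm $i$ give the loss $\frac12(X-X')^2-\frac\rho2(X+X')$, which has mean $\MV_i$ and range at most $b$. Run \textsl{MOSS} on $\tau$ such pairs, then commit to the arm of a uniformly chosen pair. \textsl{MOSS} has cumulative regret $O(\sqrt{K\tau})$ for losses in $[0,1]$~\cite{moss}, so $\E Q\le2\tau/n+O(\sqrt{K/\tau})$. This is $O((K/n)^{1/3})$ for $\tau=\lceil K^{1/3}n^{2/3}\rceil$. Logarithmic regret and the unconstrained worst--case rate are thus incompatible, whereas in risk--neutral bandits one algorithm achieves both~\cite{lattimore}.

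\section{Discussion}\label{s:discussion}

Consider the instance of Lemma~\ref{l:psi}(iii), with $G_{K1}$ of constant order, common gap at most $n^{-1/2}$, and $n\ge K^7$. There is a cluster of $K-1$ arms and one outlier, all nearly tied. Ignoring logarithms, the bounds compare as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
Bound \eqref{eq:old} & \textsl{ExpExp} bound & Worst--case rate & Theorem~\ref{thm:upper}\\\hline
no better than $1$ & $K\,n^{-1/3}$ & $K^{1/3}n^{-1/3}$ & $K^{-2/3}n^{-1/3}$
\end{tabular}
\end{center}
The new bound \emph{decreases} as arms are added. Exploring the cluster quickly builds up a long record of rewards with one mean. A move to the outlier soon stops being worthwhile, so the outlier need not be explored for long.

The minimum over $j$ in Definition~\ref{d:psi} also matters. Suppose that the outlier is the best arm and the cluster has gap $d$. Lemma~\ref{l:psi}(ii) with $j$ in the cluster gives $\Psi\le d+2\sqrt{K\ell/n}+2(\ell/n)^{1/3}$. For small $d$ this is well below $(K/n)^{1/3}$: settling on a suboptimal arm is cheaper than exploring the cluster and then leaving it.

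\section{Conclusions}\label{s:conclusions}

We replaced the separate gap--dependent and worst--case guarantees for mean--variance bandits by a single finite--time bound, and showed it to be tight on each regular instance up to a factor $\log K$. Two limitations remain.

\medskip\noindent\textbf{The remaining logarithm.} Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor $\log K$. Theorem~\ref{thm:price} shows that some loss in $\log K$ is forced, but we do not know its exact form on each instance.

\medskip\noindent\textbf{Constants.} Our constants are large and we have not optimized them. In particular, we do not claim the exact asymptotic constant on a fixed instance, and we report no experiments.

\appendix

\section{The Regret and the Complexity}

We often use the following identity. For weights $a_i\ge0$ with sum $W>0$,
\begin{equation}\label{eq:var}
\min_c\sum_ia_i(m_i-c)^2=\frac1{2W}\sum_{i,k}a_ia_kG_{ik},
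\end{equation}
and the minimum is attained at the weighted mean. We also write
\[
\xi_t=\sum_{s\le t}(Z_s-\mu_{I_s}).
\]
This is a martingale whose increments lie in predictable intervals of length one, so $\E\xi_t^2\le t/4$.

\subsection{The Regret}

\begin{proof}[Proof of Lemma~\ref{l:regret}]
Let $a_t=\mu_{I_t}$, let bars denote running averages, and put $V=\sum_t(a_t-\bar a_n)^2$. By \eqref{eq:var},
\[
nbQ=\sum_iT_i\Delta_i+V,\qquad n\tR_n=\sum_iT_i\Delta_i+4V .
\]
This gives the first claim.

Every sequence satisfies $\sum_{t\le n}(z_t-\bar z_n)^2=\sum_{t=2}^n\frac{t-1}t(z_t-\bar z_{t-1})^2$~\cite{welford}. Apply this to $(Z_t)$ and condition each term on the past and on $I_t$. The empirical mean--variance of $n$ draws from $\nu_{i^*}$ has mean $\MV_{i^*}-\sigma_{i^*}^2/n$, so
\[
n\E\R_n=\E\sum_iT_i\Delta_i+\sigma_{i^*}^2-\E\sum_{t=1}^n\frac{\sigma_{I_t}^2}t+\E\sum_{t=2}^n\frac{t-1}t\Big(a_t-\bar a_{t-1}-\frac{\xi_{t-1}}{t-1}\Big)^2 .
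\]
Use $x^2/2-y^2\le(x-y)^2\le2x^2+2y^2$, the same identity for $(a_t)$, and $\sum_{t=2}^n\E\xi_{t-1}^2/(t(t-1))\le\frac14\log n$. The last expectation then lies between $\frac12\E V-\frac14\log n$ and $2\E V+\frac12\log n$. Since all variances are at most $1/4$, the second claim follows.
\end{proof}

\subsection{The Complexity}

Let $\phi_{ij}(x)=nx^3/(x+G_{ij})$. This is an increasing bijection of $(0,\infty)$, and $\phi_{ij}(\alpha x)\le\alpha^3\phi_{ij}(x)$ for $\alpha\ge1$.

\begin{lemma}\label{l:basic}
\begin{enumerate}
\item[(a)] If $u\ge u'$ and $d+u\ge d'+u'$, then $N(d,u)\le N(d',u')$ and $(d+u)N(d,u)\le(d'+u')N(d',u')$. In particular, $N(d,u)\le\ell/u^2$ and $dN(d,u)\le\ell/u$.
\item[(b)] $N(d,u/B)\le B^2N(d,u)$ for $B\ge1$.
\item[(c)] $0<\omega_{ij}\le2(K\ell/n)^{1/3}$, $\ N(d_i,\omega_{ij})\le n$ and $\phi_{ij}(\omega_{ij})\le8K\ell$.
\item[(d)] The minimum defining $\Psi_j$ is attained, and $F_j(y)\le\Psi_j$ for all $y\ge\Psi_j$.
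\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $p\in\{1,2\}$. The function $(\ell+\log(s/u))/s^p$ decreases in $u$. Since $\ell\ge1$, it also decreases in $s$ for $s\ge u$. Apply this with $s=d+u$, lowering first $u$ and then $s$.

(b) We have $u^2N(d,u)=(\ell+\log z)/z^2$ with $z=1+d/u$, and this is nondecreasing in $u$.

(c) If $(\gamma,\lambda)$ is $j$--feasible, then (a) gives $N(d_i,\gamma+\lambda G_{ij})\le N(d_i+\lambda G_{ij},\gamma)\le n$. As $N(d,u)\to\infty$ when $u\to0$, we get $\omega_{ij}>0$ and $N(d_i,\omega_{ij})\le n$. By (a), any pair with $K\ell/\gamma^2\le\lambda n$ is feasible. The pair $\gamma=\lambda=(K\ell/n)^{1/3}$ gives the upper bound on $\omega_{ij}$. The pair defined by $\phi_{ij}(\gamma)=K\ell$ and $\lambda=\gamma/(\gamma+G_{ij})$ gives $\omega_{ij}\le2\gamma$, hence $\phi_{ij}(\omega_{ij})\le8K\ell$.

(d) $F_j$ is continuous and nonincreasing on $[0,\infty)$, and any minimizing $\eps$ is at most $\Psi_j$.
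\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:psi}]
For (i), take $j=i^*$ and $\eps=1/n$, and note that $H\ge1$.

For (ii), Lemma~\ref{l:basic}(a) gives $F_j(\eps)\le K\ell/(n\eps)+\ell\sum_iG_{ij}/(n\eps^2)$. This is at most $\eps$ when $\eps=\sqrt{K\ell/n}+(\ell\sum_iG_{ij}/n)^{1/3}$.

For (iii), take $j=1$ and $\eps=\sqrt{K\ell/n}$, and write $d=d_K$ and $G=G_{K1}$. The terms $d_iN(\cdot)$ contribute at most $\eps$ to $F_1(\eps)$. It remains to bound $GN(d,\omega_{K1})/n$ when $G>0$. Let $(\gamma,\lambda)$ be $1$--feasible and put $u=\gamma+\lambda G$. Feasibility gives $(K-1)N(d,\gamma)\le\lambda n$, so $N(d,u)\le nu/((K-1)G)$. Also $N(d,u)\le\ell/u^2$. Hence $N(d,u)^3\le\ell n^2/((K-1)G)^2$, and we let $u$ tend to $\omega_{K1}$.
\end{proof}

\section{\alg{} Theoretical Analysis}

In this section $C$ denotes a universal constant that may change from line to line. Fix $j$ and $\eps$ attaining $\Psi$. If $\Psi=0$, then $d_i=G_{ij}=0$ for all $i$ and $Q=0$. So we assume $\Psi>0$.

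\subsection{Notation and Concentration}

Phase $r$ is \emph{reached} if $t_{r-1}<n$, and it is \emph{final} if in addition $t_r\ge n$. Let $\F_r$ be the history at the end of phase $r$. The quantities $S_r,w_r,L_r,s_r,t_r$ are $\F_{r-1}$--measurable. For a reached phase that is not final, let
\[
\eta_r=\max_{i\in S_r}\max\big\{|\hat\theta_{i,r}-\theta_i|,\ |\hat m_{i,r}-m_i|\big\}\le1 .
\]
Put $\eta_r=0$ for all other $r\ge1$, and $\eta_0=\gamma_0=1$.

If the first two empirical moments of an arm are within $z$ of their means, then its empirical mean--variance is within $(3+\rho)z=bz$ of $\MV_i$. Hoeffding's inequality and $4K\le e^{2\ell}$ therefore give
\begin{equation}\label{eq:conc}
\Prob(\eta_r>z\gamma_r\mid\F_{r-1})\le4Ke^{-4L_rz^2}\le e^{-2L_rz^2}\qquad(z\ge1).
\end{equation}
In particular $\E[\eta_r\mid\F_{r-1}]\le2\gamma_r$.

Let $\mathcal E$ be the event that $\xi_t^2\le bt\sqrt{2n\ell}$ for all $t\le n$. By the Azuma--Hoeffding inequality and $1\le\ell\le n$,
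\begin{equation}\label{eq:azuma}
\Prob(\mathcal E^c)\le2ne^{-8\sqrt{n\ell}}\le2ne^{-7\sqrt n-\ell}\le e^{-\ell}/n .
\end{equation}

For a reached phase, define the planned cost so far and the largest active cost by
\[
P_r=\frac1n\sum_{q\le r}s_q\sum_{i\in S_q}(d_i+G_{ij}),\qquad D_r=\max_{i\in S_r}(d_i+G_{ij}),
\]
with $P_0=0$. Since $s_r\ge\gamma_r^{-2}$,
\begin{equation}\label{eq:incr}
\frac{D_r}{n\gamma_r^2}\le P_r-P_{r-1}.
\end{equation}
The range of the true means $m_i$ over $S_r$ differs from $\sqrt{w_r}$ by at most $2\eta_{r-1}$. Suppose $j\in S_r$ and $\eta_{r-1}\le\gamma_{r-1}=2\gamma_r$. Using $\gamma_r\le1/2$, we obtain
\begin{equation}\label{eq:w}
\gamma_r+G_{ij}\le17(\gamma_r+w_r)\quad(i\in S_r),\qquad\qquad\gamma_r+w_r\le17\gamma_r+8D_r .
\end{equation}
Finally, we use the elementary inequality
\begin{equation}\label{eq:log}
\log(1+x)\le\log(1+V)+x/V\qquad(x\ge0,\ V>0).
\end{equation}

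\subsection{The Late Phases}

The first lemma bounds the cost incurred after phase $r$, whatever estimation errors occur from then on.

\begin{lemma}\label{l:late}
Suppose that phase $r$ is reached, $j\in S_r$ and $\eta_{r-1}\le\gamma_{r-1}$. Then
\[
Q\le2P_r+d_j+\min\{D_r,Y_r\},\qquad\text{where }\ Y_r=C\sum_{q\ge r}(\gamma_q+\eta_q).
\]
\end{lemma}

\begin{proof}
Choosing $c=m_j$ in the definition of $Q$ gives $Q\le P_r+D_r$. For the other bound we choose $c=m_{I_n}$. Note that $I_n\in S_q$ for every reached phase $q$.

We first show that $t_qw_q\le Cn\gamma_q$ for every reached $q$. This is trivial for $q=1$, where $w_1=0$. For $q\ge2$, Step~4 gives $t_{q-1}w_q\le18^2n\gamma_{q-1}$. By \eqref{eq:log} with $V=K$,
\[
L_q\le2\ell+\frac{n\gamma_q^3}{K(\gamma_q+w_q)} .
\]
Moreover $s_q\le3L_q/\gamma_q^2$ and $t_{q-1}\ge|S_q|s_{q-1}\ge|S_q|\ell/(2\gamma_q^2)$. Hence $|S_q|s_qw_q\le12t_{q-1}w_q+3n\gamma_q$, and the claim follows.

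Every $i\in S_q$ satisfies $(m_i-c)^2\le2w_q+8\eta_{q-1}^2$. Therefore
\begin{equation}\label{eq:spread}
\frac{\min\{t_q,n\}}n\,(m_i-c)^2\le C(\gamma_q+\eta_{q-1})\qquad(i\in S_q).
\end{equation}
For the pulls in phases $1,\dots,r$, use $(m_i-c)^2\le2G_{ij}+2(m_j-c)^2$ and apply \eqref{eq:spread} to $j\in S_r$. These pulls contribute at most $2P_r+C\gamma_r$. For each phase $q>r$, \eqref{eq:spread} bounds the contribution of the terms $(m_i-c)^2$ by $C(\gamma_q+\eta_{q-1})$.

It remains to bound the gaps in the later phases. Step~3 gives
\[
\max_{i\in S_{q+1}}d_i\le\min_{i\in S_q}d_i+3\gamma_q+2\eta_q .
\]
So every arm pulled after phase $r$ has $d_i\le d_j+\sum_{q\ge r}(3\gamma_q+2\eta_q)$. Adding the three contributions proves the lemma.
\end{proof}

\subsection{The Early Phases}

\begin{lemma}\label{l:early}
There is a universal constant $C_1\ge1$ with the following property. Suppose that $\mathcal E$ holds, that phase $r$ is reached, and that $\eta_q\le\gamma_q$ and $C_1\Psi\le\gamma_q$ for all $1\le q<r$. Then $j\in S_r$ and $P_r\le C_1\Psi$. For $r=1$ the event $\mathcal E$ is not needed.
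\end{lemma}

\begin{proof}
Let $u_i=\omega_{ij}+\eps$ and $x_i=d_i+u_i$. We prove by induction on $r$ that
\begin{equation}\label{eq:ind}
j\in S_r\qquad\text{and}\qquad x_i\le642\,\gamma_r\quad\text{for all }i\in S_r .
\end{equation}
For $r=1$ this holds because $d_i\le1$, $\omega_{ij}\le2$ and $\eps\le\Psi\le4$.

\medskip\noindent\emph{Step 1: if \eqref{eq:ind} holds in phases $1,\dots,r$, then $P_r\le C_1\Psi$.}
Let $i\in S_q$ with $q\le r$. By \eqref{eq:w},
\[
s_q\le3\gamma_q^{-2}\big(\ell+\log(1+17\phi_{ij}(\gamma_q))\big),
\qquad\text{and}\qquad
\phi_{ij}(\gamma_q)\le\phi_{ij}(x_i)\max\{1,\gamma_q/x_i\}^3 .
\]
Summing over the dyadic values $\gamma_q\ge x_i/642$ gives
\[
P_r\le\frac Cn\sum_i(d_i+G_{ij})\,\frac{\ell+\log(1+\phi_{ij}(x_i))}{x_i^2}.
\]
If $\omega_{ij}\ge\eps$, Lemma~\ref{l:basic}(c) gives $\phi_{ij}(x_i)\le64K\ell\,(x_i/u_i)^3$. The last fraction is then at most $CN(d_i,u_i)$.

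If $\omega_{ij}<\eps$, apply \eqref{eq:log} with $V=Kx_i/\eps\le2Kx_i/u_i$. The fraction is then at most
\[
CN(d_i,u_i)+\frac{n\eps}{K(x_i+G_{ij})} .
\]
Since $d_i\le x_i$, the extra terms contribute at most $C\eps$ in total. Thus $P_r\le C(F_j(\eps)+\eps)\le C_1\Psi$, which defines $C_1$.

\medskip
For the inductive step, assume the hypotheses of the lemma for $r+1$, and assume \eqref{eq:ind} in phases $1,\dots,r$. By Step~1, $\max\{d_j,\eps,P_q\}\le\gamma_r\le\gamma_q$ for every $q\le r$. Put $\lambda_q=t_q/n<1$.

\medskip\noindent\emph{Step 2: the effect of the two tests in a phase $q\le r$.}
We have
\[
\hat\theta_{j,q}\le\theta_{i^*}+2\gamma_q\le\min_{k\in S_q}\hat\theta_{k,q}+3\gamma_q,
\]
so $j\in S_q'$. In the same way, arms in $S_q\setminus S_q'$ have $d_k>\gamma_q$, and arms in $S_q'$ have $d_i\le d_j+5\gamma_q\le6\gamma_q$.

Since $n\ge s_q\ge2\ell/\gamma_q^2$, we have $\sqrt{2n\ell}\le n\gamma_q$. The event $\mathcal E$ and Jensen's inequality then give
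\[
|\bar m_q-m_j|\le\frac{|\xi_{t_q}|}{t_q\sqrt b}+\sqrt{\frac{nP_q}{t_q}}\le2h_q .
\]
As $\eta_q\le\gamma_q\le h_q$, it follows that $|\hat m_{j,q}-\bar m_q|\le3h_q$. By the choice of $p_q$, we get $|\hat m_{j,q}-\hat m_{p_q,q}|\le6h_q$, so $j\in S_{q+1}$. By the triangle inequality, arms in $S_q'\setminus S_{q+1}$ have $|m_k-m_j|>h_q$, and arms in $S_{q+1}$ have $|m_i-m_j|\le17h_q$. Since $\lambda_qh_q^2=\gamma_q$, we have shown that
\begin{align}
&d_k+\lambda_qG_{kj}>\gamma_q&&\text{for }k\in S_q\setminus S_{q+1},\label{eq:out}\\
&d_i\le6\gamma_q\ \text{ and }\ \lambda_qG_{ij}\le289\gamma_q&&\text{for }i\in S_{q+1}.\label{eq:in}
\end{align}

\medskip\noindent\emph{Step 3: the pair $(25\gamma_r,\lambda_r)$ is $j$--feasible.}
Fix an arm $k$, and let $q\le r$ be the last of the first $r$ phases in which $k$ is active. It suffices to show that $N(d_k+\lambda_rG_{kj},25\gamma_r)\le s_q$, because summing over $k$ then gives at most $t_r=\lambda_rn$.

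If $q=r$, the left side is at most $\ell/\gamma_r^2\le s_r$. If $q<r$, then \eqref{eq:w}, \eqref{eq:incr} and $n\ge\gamma_r^{-2}$ give
\[
\frac{\gamma_q+w_q}{n\gamma_q^2}\le\frac{17}{n\gamma_q}+8P_q\le25\gamma_r .
\]
Hence $L_q\ge\ell+\log(1+\gamma_q/(25\gamma_r))$. By \eqref{eq:out}, $\lambda_q\le\lambda_r$ and Lemma~\ref{l:basic}(a),
\[
N(d_k+\lambda_rG_{kj},25\gamma_r)\le N(\gamma_q,25\gamma_r)\le L_q/\gamma_q^2\le s_q .
\]

Step~3 and \eqref{eq:in} show that every $i\in S_{r+1}$ has $\omega_{ij}\le(25+289)\gamma_r$. So $x_i\le(6+314+1)\gamma_r=642\gamma_{r+1}$. This proves \eqref{eq:ind} for $r+1$, and Step~1 then completes the proof.
\end{proof}

\subsection{The Regret Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $r_*$ be the smallest $r\ge1$ with $\gamma_r<C_1\Psi$. Let $\mathcal B_r\in\F_{r-1}$ be the event that phase $r$ is reached, $j\in S_r$, $\eta_{r-1}\le\gamma_{r-1}$ and $P_r\le C_1\Psi$. Let $\tau$ be the first phase $r$ such that $r=r_*$, or $r$ is final, or $\eta_r>\gamma_r$.

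On $\mathcal E$, Lemma~\ref{l:early} shows that $\mathcal B_\tau$ holds. If $\tau$ is final, then $Q\le P_\tau$. Otherwise we apply Lemma~\ref{l:late}. In every case, on $\mathcal E$,
\begin{equation}\label{eq:master}
Q\le(2C_1+1)\Psi+Y_{r_*}+\sum_{r<r_*}\I\{\mathcal B_r\}\,\I\{\eta_r>\gamma_r\}\min\{D_r,Y_r\}.
\end{equation}

\emph{High probability.} If $\mathcal E$ holds and $\eta_r\le\gamma_r$ for all $r$, then \eqref{eq:master} gives $Q\le C\Psi$. A reached phase that is not final has $4^r<n$, so there are at most $\log n$ such phases. By \eqref{eq:conc} and \eqref{eq:azuma}, the failure probability is at most $(1+\log n)e^{-\ell}$.

\emph{Expectation.} First, $\E Y_{r_*}\le C\gamma_{r_*}\le C\Psi$. Next, on $\mathcal B_r$, let
\[
\pi_r=e^{-L_r}\le\frac{\gamma_r+w_r}{n\gamma_r^3}.
\]
By \eqref{eq:conc}, $\Prob(\eta_r>\gamma_r\mid\F_{r-1})\le\pi_r$ and $\E[\eta_r\I\{\eta_r>\gamma_r\}\mid\F_{r-1}]\le2\gamma_r\pi_r$. Also $\E[\eta_q\mid\F_r]\le2\gamma_q$ for $q>r$. Using \eqref{eq:w} and then \eqref{eq:incr},
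\begin{align*}
\E\big[\I\{\eta_r>\gamma_r\}\min\{D_r,Y_r\}\mid\F_{r-1}\big]
&\le C\pi_r\min\{D_r,\gamma_r\}
\le C\,\frac{(17\gamma_r+8D_r)\min\{D_r,\gamma_r\}}{n\gamma_r^3}\\
&\le C\,\frac{D_r}{n\gamma_r^2}\le C(P_r-P_{r-1}).
\end{align*}
The sum $\sum_r\I\{\mathcal B_r\}(P_r-P_{r-1})$ is at most the value of $P_r$ at the last $r$ for which $\mathcal B_r$ holds, and so at most $C_1\Psi$. Therefore $\E[Q\,\I\{\mathcal E\}]\le C\Psi$.

Finally, we always have $Q\le D_1\le nP_1\le C_1n\Psi$. So \eqref{eq:azuma} gives $\E[Q\,\I\{\mathcal E^c\}]\le C_1\Psi$. Lemma~\ref{l:regret} converts these bounds on $Q$ into the statement of the theorem.
\end{proof}

\section{Analysis of the Lower Bounds}

We use a standard change of measure~\cite{lai,garivier}. Let $\nu$ and $\nu'$ differ only in arm $i$, and let $0<s\le n/2$. The event $\{T_i\le s\}$ is determined by the first $\lfloor s\rfloor$ rewards of arm $i$, the rewards of the other arms, and the internal randomness of the algorithm. The binary relative entropy satisfies $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$. Hence the data--processing inequality gives
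\begin{equation}\label{eq:com}
\Prob_\nu(T_i\le s)\,\log\frac1{\Prob_{\nu'}(T_i\le n/2)}\le s\,\KL(\nu_i,\nu_i')+\log2 .
\end{equation}
Primes denote quantities computed in $\nu'$.

\subsection{Improving One Arm}

\begin{lemma}\label{l:perturb}
Let $\nu$ be $v$--regular and let $\beta=8/v^3$. For every arm $i$ and every $0<z\le d_i+v/2$, there is a distribution $\nu_i'$ on $[0,1]$ with $\theta_i'=\theta_i-z$, $\ \KL(\nu_i,\nu_i')\le\beta z^2$ and $(m_i'-m_i)^2\le\beta z^2$.
\end{lemma}

\begin{proof}
Let $f_i(x)=((x-\mu_i)^2+\rho(1-x))/b\in[0,1]$. Regularity says that $\operatorname{Var}_{\nu_i}f_i\ge v$, so $v\le1/4$. For any distribution $\nu_i'$ we have $\theta_i'+\rho/b\le\E_{\nu_i'}f_i$, with equality when $\nu_i'=\nu_i$.

Suppose $z\le v/2$. For $0\le u\le1/2$, give $\nu_i'$ the density $1-u(f_i-\E_{\nu_i}f_i)$ with respect to $\nu_i$. Then $\theta_i'\le\theta_i-uv$. Also $\KL(\nu_i,\nu_i')\le u^2$, because $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. By continuity, some $u\le z/v$ gives $\theta_i'=\theta_i-z$.

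Suppose $z>v/2$. Take $\nu_i'=\alpha\nu_i+(1-\alpha)\delta_1$ with $\alpha\in[v/2,1]$. Then
\[
\theta_i'+\rho/b\le\E_{\nu_i'}[(X-1)^2+\rho(1-X)]/b\le\alpha,
\qquad
\theta_{i^*}+\rho/b=\E_{\nu_{i^*}}f_{i^*}\ge\operatorname{Var}_{\nu_{i^*}}f_{i^*}\ge v .
\]
So $\alpha=v/2$ gives $\theta_i'\le\theta_{i^*}-v/2\le\theta_i-z$, and by continuity some $\alpha$ gives $\theta_i'=\theta_i-z$. Moreover $\KL(\nu_i,\nu_i')\le\log(2/v)\le\beta z^2$.

In both cases the bound on the means follows from Pinsker's inequality.
\end{proof}

The next lemma is the key to Theorem~\ref{thm:lower}. It says that if arm $i$ is improved until it leads by much more than its resolution, then the complexity of the new instance is much smaller than the lead.

\begin{lemma}\label{l:stable}
Fix arms $i$ and $j$, possibly equal. Let $\kappa\ge1$ and $x\ge y\ge\Psi_j+\omega_{ij}$. Let $\nu'$ differ from $\nu$ only in arm $i$, with $\theta_i'=\theta_{i^*}-x$ and $(m_i'-m_i)^2\le\kappa x$. Then
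\[
\Psi(\nu')\le C_\kappa\,\Lambda\,y,\qquad\Lambda=1+\log(1+x/y),
\]
where $C_\kappa$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
We have $d_i'=0$, and $d_k'=d_k+x$ for $k\ne i$. Fix a pair $(\gamma,\lambda)$ that is $j$--feasible for $\nu$ and has $\gamma+\lambda G_{ij}\le2y$. Let $g=(m_i'-m_j)^2$. Then $g\le2G_{ij}+2\kappa x$ and $\lambda g\le6\kappa x$. We also have
\[
G_{kj}\le2G_{ki}'+2g\quad(k\ne i),\qquad\qquad G_{li}'\le2G_{lj}+2g\quad(\text{all }l).
\]

\emph{Step 1: $\omega_{kj}\le4\omega_{ki}'+19\kappa x$ for $k\ne i$.} Let $(\gamma',\lambda')$ be $i$--feasible for $\nu'$. If $2\lambda'\ge\lambda$, then
\[
\omega_{kj}\le\gamma+\lambda G_{kj}\le4\lambda'G_{ki}'+14\kappa x .
\]
If $2\lambda'<\lambda$, put $\gamma''=\gamma'+x+\lambda g$. For every arm $l$,
\[
d_l+2\lambda'G_{lj}+\gamma''\ge d_l'+\lambda'G_{li}'+\gamma' .
\]
By Lemma~\ref{l:basic}(a), the pair $(\gamma'',2\lambda')$ is therefore $j$--feasible for $\nu$. Hence
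\[
\omega_{kj}\le\gamma''+2\lambda'G_{kj}\le\gamma'+4\lambda'G_{ki}'+x+3\lambda g .
\]
In both cases $\omega_{kj}\le4(\gamma'+\lambda'G_{ki}')+19\kappa x$, and we take the infimum.

\emph{Step 2: comparing $F_i'$ with $F_j$.} For $u\ge y$, the identity
\[
1+\frac{d+x}u=\Big(1+\frac xu\Big)\Big(1+\frac d{u+x}\Big)
\]
gives $N(d+x,u)\le\Lambda N(d,u+x)$. With Step~1 and Lemma~\ref{l:basic}(a,b), we obtain for $k\ne i$
\[
N(d_k',\omega_{ki}'+y)\le(20\kappa)^2\Lambda\,N(d_k,\omega_{kj}+x).
\]
The term $k=i$ of $F_i'$ vanishes, so
\[
F_i'(y)\le C_\kappa\Lambda\,\Sigma,\qquad\Sigma=\frac1n\sum_k(d_k+G_{kj}+x+G_{ij})\,N(d_k,\omega_{kj}+x).
\]
Let $N_k=N(d_k,\omega_{kj}+y)$. By Lemma~\ref{l:basic}(a) and $\omega_{kj}\le\gamma+\lambda G_{kj}\le2y+G_{kj}$,
\[
xN(d_k,\omega_{kj}+x)\le(d_k+\omega_{kj}+y)N_k\le(d_k+G_{kj}+3y)N_k .
\]
It follows that
\[
\Sigma\le2F_j(y)+\frac3n\sum_k(y+G_{ij})N_k .
\]

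\emph{Step 3: the last sum.} The arms with $G_{kj}\ge y+G_{ij}$ contribute at most $3F_j(y)$. Every other arm has $\gamma+\lambda G_{kj}\le3y$, and so
\[
N_k\le N(d_k,y)\le9N(d_k,3y)\le9N(d_k+\lambda G_{kj},\gamma).
\]
By feasibility, these arms contribute at most $27\lambda(y+G_{ij})\le81y$. Lemma~\ref{l:basic}(d) gives $F_j(y)\le y$, so $\Sigma\le86y$. We conclude using $\Psi(\nu')\le y+F_i'(y)$.
\end{proof}

\subsection{The Lower Bound on Each Instance}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{l:regret}, the algorithm satisfies $\E_{\nu'}Q\le A\Psi(\nu')$ on all instances, and it suffices to bound $\E_\nu Q$ from below. Define
\[
y_i=\min_j(\Psi_j+\omega_{ij}),\qquad B=B_vA^{3/2},\qquad n_i=\frac{a_v}{B^2\ell}\,N(d_i,y_i).
\]
Here $B_v$ is large and $a_v\le1/2$ is small, both depending only on $v$. Lemma~\ref{l:basic}(c) gives $n_i\le n/2$. Lemmas~\ref{l:psi}(ii) and~\ref{l:basic}(c) give $y_i\le6(K\ell/n)^{1/3}$. So the assumption on $n$ ensures $By_i\le v/4$ when $C_v$ is large enough.

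\medskip\noindent\emph{Step 1: $\Prob_\nu(T_i\le n_i)\le1/20$ for every $i$.}
Write $y=y_i$, and let $x=By+vd_i/4\le v/2$ and $z=d_i+x$. Let $\nu'$ be obtained by replacing $\nu_i$ with the distribution of Lemma~\ref{l:perturb}. Since $z\le(1+4/v)x$ and $x\le1$, Lemma~\ref{l:stable} applies with $\kappa=\beta(1+4/v)^2$.

In $\nu'$ every arm other than $i$ has gap at least $x$, so $Q\ge x(n-T_i)/n$. By Markov's inequality, for some $C_v'$ depending only on $v$,
\[
\Prob_{\nu'}(T_i\le n/2)\le\frac{2A\Psi(\nu')}x\le C_v'A\,(y/x)^{5/6}\le(y/x)^{1/6}.
\]
The last inequality uses $x/y\ge B$ and holds once $B_v^{2/3}\ge C_v'$.

Next, $z\le2B(d_i+y)$ and $1+d_i/y\le(4/v)(x/y)$. Taking $B_v\ge4e/v$, we get
\[
n_i\,\KL(\nu_i,\nu_i')\le4a_v\beta\big(1+\log(1+d_i/y)\big)\le8a_v\beta\log(x/y).
\]
Now \eqref{eq:com} gives $\Prob_\nu(T_i\le n_i)\le48a_v\beta+6\log2/\log B$. This is at most $1/20$ for suitable $a_v$ and $B_v$.

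\medskip\noindent\emph{Step 2: from pulls to regret.}
Let $S=\{i:T_i>n_i\}$, and consider the three sums
\[
W=\sum_in_i,\qquad\sum_in_id_i,\qquad\sum_{i,k}n_in_kG_{ik}.
\]
By Step~1 and Markov's inequality, with probability at least $1-\frac2{20}-\frac2{20}-\frac4{20}>\frac12$, each sum keeps at least half of its value when all its indices are restricted to $S$. We work on this event.

Let $\bar m=\sum_in_im_i/W$ and $V=\sum_in_i(m_i-\bar m)^2$. Fix any arm $j$ and let $U=\sum_{i\in S}n_iG_{ij}$. By \eqref{eq:var}, $U\ge V/2$. Therefore
\[
W(m_j-\bar m)^2\le2\sum_{i\in S}n_i(m_j-\bar m)^2\le4U+4V\le12U ,
\]
and so $\sum_in_iG_{ij}=V+W(m_j-\bar m)^2\le14U$. Consequently
\[
\frac1n\sum_iT_i(d_i+G_{ij})\ge\frac1{14n}\sum_in_i(d_i+G_{ij})\ge\frac{a_v}{14B^2\ell}F_j(\Psi_j)\ge\frac{a_v}{56B^2\ell}F_j(\Psi_j/2).
\]
The second inequality uses $y_i\le\Psi_j+\omega_{ij}$, and the third uses Lemma~\ref{l:basic}(a,b). The definition of $\Psi_j$ gives $d_j+F_j(\Psi_j/2)\ge\Psi_j/2\ge\Psi/2$. By \eqref{eq:var} again,
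\[
2Q=\sum_j\frac{T_j}n\Big(d_j+\frac1n\sum_iT_i(d_i+G_{ij})\Big)\ge\frac{a_v}{112B^2\ell}\,\Psi .
\]
This holds with probability at least $1/2$, and $B^2=B_v^2A^3$, so the theorem follows.
\end{proof}

\subsection{The Price of Logarithmic Regret}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Let $\Delta=(K\log M/n)^{1/3}$. Then $\Delta\le(\log M/M)^{1/3}\le1/16$ when $M_0$ is large.

Let $\mathsf D(q,h)$ put masses $q/2-h$, $1-q$ and $q/2+h$ on the points $0$, $1/2$ and $1$. Its mean is $1/2+h$ and its mean--variance is $q/4-h^2-\rho h-\rho/2$. Set $h=1/(16b)$. In the instance $\nu$, the arms $1,\dots,K-1$ have law $\mathsf D(\frac12+4\Delta,0)$ and arm $K$ has law $\mathsf D(\frac12+4h(h+\rho),h)$. Thus arm $K$ is the best, and each other arm has $\Delta_i=\Delta$.

For $i<K$, let $\nu^i$ be $\nu$ with arm $i$ replaced by $\mathsf D(\frac12-4\Delta,0)$. In $\nu^i$, arm $i$ is the best and leads arm $K$ by $\Delta$. Only arm $K$ has a different mean from arm $i$. Hence
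\[
H(\nu^i)\le b\Big(\frac K\Delta+\frac1{\Delta^2}\Big),\qquad
\KL(\nu_i,\nu_i^i)\le\frac{(8\Delta)^2}{1/4-16\Delta^2}\le342\Delta^2 .
\]
Under $\nu^i$ we have $\tR_n\ge\Delta(n-T_i)/n$. The hypothesis and Markov's inequality give, for large $M_0$,
\[
\Prob_{\nu^i}(T_i\le n/2)\le2b^2M^{1/6}\,\frac K{n\Delta^3}\Big(\Delta+\frac1K\Big)\le4b^2M^{-1/6}\le M^{-1/12}.
\]
Let $s=10^{-5}\log M/\Delta^2=10^{-5}n\Delta/K$, which is at most $n/2$. By \eqref{eq:com},
\[
\Prob_\nu(T_i\le s)\le0.05+\frac{12\log2}{\log M}\le\frac14\qquad(i<K).
\]
So with probability at least $1/2$ under $\nu$, at least half of the first $K-1$ arms are pulled more than $s$ times. On this event the fraction $p=1-T_K/n$ is at least $10^{-5}\Delta/4$. Considering the cases $p\ge1/2$ and $p<1/2$ separately,
\[
\tR_n\ge bQ=p\Delta+p(1-p)h^2\ge\min\Big\{\frac12,\ \frac{10^{-5}h^2}8\Big\}\,\Delta .
\]
Taking expectations completes the proof.
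\end{proof}

\end{document}
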